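\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title[The geometric-mean endpoint of observability]{The Geometric-Mean Endpoint of Observability from Measurable Sets for a Degenerate Parabolic Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the one-dimensional equation $y_t=(x^\alpha y_x)_x$ with $0\le\alpha<2$, the final state is known to be bounded by the $L^1$ norm of the solution on any space-time set $D$ of positive measure. We study when this norm can be replaced by the geometric mean of $|y|$ over $D$. For every $D$, we bound the best constant from below in terms of an explicit integral, which therefore has to be finite. We prove that its finiteness is also sufficient for product sets, for Lipschitz domains, and for regions above measurable graphs that stay away from the final time. In particular, the inequality fails on every rectangle with sides parallel to the axes and holds on every disc. For general measurable sets we give a sufficient condition with a logarithmic correction, and an example showing that some correction is needed.
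\end{abstract}

\maketitle

\section{Introduction}

An observability inequality bounds the final state of an evolution equation by a partial measurement of the solution, and by duality it gives the cost of null controls. For the equation $y_t=(x^\alpha y_x)_x$ on $(0,1)$ with $\alpha<2$, observability from open sets was proved in \cite{CMV08}. In \cite{LWYZ}, Liu, Wu, Yang and Zhang showed that
\begin{equation}\label{L1}
\|y(T)\|_{L^2(0,1)}\le C\int_D|y(x,t)|\,dxdt
\end{equation}
for each measurable $D\subset(0,1)\times(0,T)$ of positive measure, and they applied this to a Stackelberg--Nash game and to a norm optimal control problem. Their argument builds on the telescoping method of \cite{PW,AEWZ}.

One can try to improve \eqref{L1} by enlarging the class of equations, by shrinking the set, or by weakening the norm. The first two directions have been studied extensively. In \cite{Zhu}, the one-dimensional heat equation with a bounded space-time potential was treated. In \cite{WZ}, this was extended to all dimensions, with a constant depending on $D$ only through $|D|$. In \cite{LW}, spectral inequalities on measurable sets were obtained for degenerate operators in several variables. Spatial observation sets of measure zero were considered in \cite{BM,GLMO,HWW}.

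This paper concerns the third direction. By Chebyshev's inequality, an estimate \eqref{L1} whose constant depends only on $|D|$ implies its analogue in $L^p(D)$ for every $p>0$. The question that remains is the endpoint $p=0$, where the $L^p$ mean becomes the geometric mean:
\begin{equation}\label{L0}
\|y(T)\|_{L^2(0,1)}\le C\exp\Big(\frac1{|D|}\int_D\log|y(x,t)|\,dxdt\Big).
\end{equation}
We know of no earlier study of \eqref{L0}, even for the heat equation.

At the endpoint, the shape of $D$ matters. For each time $t$, let $m(t)$ be the average of $t-s$ over the points $(x,s)\in D$ with $s<t$. This is the mean age of the measurements made before $t$. Our main result is a lower bound for the constant in \eqref{L0}, valid for every measurable $D$, which shows that \eqref{L0} requires
\begin{equation}\label{age}
\int_D\frac{dxdt}{m(t)}<\infty .
\end{equation}
We prove a matching upper bound under either of two regularity assumptions on $D$. Together they cover all product sets and all Lipschitz domains. Thus \eqref{L0} fails on a square with a horizontal side, but it holds on the inscribed disc and on every square without a horizontal side. For arbitrary measurable sets our necessary condition and our sufficient condition differ by logarithmic factors, and we do not obtain an exact criterion. We show by an example that such a criterion cannot be expressed through the measures of the time slices of $D$ alone.

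The failure on a rectangle can be seen from one solution with Gaussian decay, as in the classical lower bound for the cost of fast controls \cite{Miller}. Condition \eqref{age} is more restrictive than this test (Remark \ref{stairs}). To prove that it is necessary, we construct solutions that are exponentially small on half of the space interval during many separate periods of time. The construction borrows the alternation of low-frequency control and dissipation from Lebeau and Robbiano \cite{LR}, and runs it towards the initial time. The upper bounds combine minimum modulus estimates with the logarithmic convexity of the norm \cite{BT}. A related use of energy ratios appears in \cite{WZ}.

Section 2 states the results. The lower bound is proved in Section 3 and the upper bounds in Section 4. Section 5 treats examples and general measurable sets, and Section 6 gives the control-theoretic meaning of \eqref{L0}.

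\section{Problem formulation and main results}

Let $T>0$, $I=(0,1)$ and $\alpha\in[0,2)$. We write $\|\cdot\|$ for the norm of the real space $L^2(I)$ and $|\cdot|$ for Lebesgue measure. We set $\log^\pm r=\max\{\pm\log r,0\}$. Let $A$ be the negative self-adjoint operator $Av=(x^\alpha v_x)_x$ of \cite{CMV08,LWYZ}, with the boundary conditions
\[
v(1)=0,\qquad v(0)=0\ \text{ if }\alpha<1,\qquad (x^\alpha v_x)(0)=0\ \text{ if }\alpha\ge1 .
\]
We consider the solutions $y(t)=e^{tA}y_0$ with $y_0\in L^2(I)$.

Throughout, $D\subset I\times(0,T)$ is measurable and $|D|>0$. Put
\[
\cG_D(y)=\exp\Big(\frac1{|D|}\int_D\log|y|\,dxdt\Big).
\]
Let $\cC(D)$ be the least constant such that $\|y(T)\|\le\cC(D)\,\cG_D(y)$ for all solutions, with $\cC(D)=\infty$ if there is none.

Let $D_t=\{x:(x,t)\in D\}$ for $t\in\R$. We call $w(t)=|D_t|$ the \emph{profile} of $D$, and define
\[
W(t)=\int_{-\infty}^tw(s)\,ds,\qquad V(t)=\int_{-\infty}^tW(s)\,ds=\int_D(t-s)_+\,dxds .
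\]
Let $t_*=\sup\{t:W(t)=0\}$. For $t>t_*$, the mean age is $m(t)=V(t)/W(t)$. To measure the concentration of the slices, we set
\[
\ell(t)=\sup_{\xi\in[0,1]}\int_{D_t}\log\frac{e}{|x-\xi|}\,dx,\qquad L(t)=\int_{-\infty}^t\ell(s)\,ds .
\]
By rearrangement,
\begin{equation}\label{ell}
w\le\ell\le w\log(2e^2/w).
\end{equation}
Our estimates involve the two integrals
\[
\cS(D)=\int_{t_*}^T\frac{wW}{V}\,dt=\int_D\frac{dxdt}{m(t)},\qquad \cS^*(D)=\int_{t_*}^T\frac{\ell L}{V}\,dt .
\]

The first main result is the lower bound.

\begin{theorem}\label{lower}
There are constants $c=c(\alpha)>0$ and $C=C(\alpha,T)$ such that, for every $D$,
\[
|D|\log\cC(D)\ge c\,\cS(D)-C .
\]
In particular, \eqref{L0} fails whenever $\cS(D)=\infty$.
\end{theorem}

For an interval $J\subset\R$, let $3J$ be the concentric interval of triple length. Let $\omega_J$ be the set of $x$ for which $\{t\in J:(x,t)\in D\}$ has positive measure. We consider the following two assumptions, in which $\gamma\ge1$.
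\begin{itemize}
\item[$(H_1)$] $\ell(t)\le\gamma w(t)$ for a.e. $t$.
\item[$(H_2)$] $|\omega_J|\,|J|\le\gamma\,|D\cap(I\times3J)|$ for every interval $J$ with $|J|\le1/\gamma$.
\end{itemize}

\begin{theorem}\label{upper}
\begin{itemize}
\item[(i)] There is $C=C(\alpha)$ such that $|D|\log\cC(D)\le C\,\cS^*(D)$ for every $D$.
\item[(ii)] If $D$ satisfies $(H_1)$ or $(H_2)$, then $|D|\log\cC(D)\le C(\cS(D)+1)$ with $C=C(\alpha,T,\gamma)$. For such sets, \eqref{L0} holds if and only if $\cS(D)<\infty$.
\end{itemize}
\end{theorem}

The number $\cS(D)$ depends only on the profile. The next result shows that $\cS(D)<\infty$ is the best necessary condition of this kind, and that the profile alone does not decide \eqref{L0}.

\begin{theorem}\label{profile}
\begin{itemize}
\item[(i)] If $\cS(D)<\infty$, then \eqref{L0} holds on some measurable set with the same profile as $D$.
\item[(ii)] There is an open set $D$ with $\cS(D)<\infty$ on which \eqref{L0} fails.
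\end{itemize}
\end{theorem}

\begin{corollary}\label{examples}
\begin{itemize}
\item[(i)] If $D$ is a product of two measurable sets, or a Lipschitz domain, then \eqref{L0} holds if and only if $\cS(D)<\infty$.
\item[(ii)] If $D$ is open and convex, then \eqref{L0} holds if and only if $\int_D(t-t_*)^{-1}dxdt<\infty$.
\item[(iii)] Let $D=\{(x,t):x\in\omega,\ \phi(x)<t<T\}$, where $\omega$ and $\phi\ge0$ are measurable and $\sup\phi<T$. Then \eqref{L0} holds if and only if
\[
\int_\omega\log\Big(\int_\omega\big(\phi(x)-\phi(\xi)\big)_+^2\,d\xi\Big)dx>-\infty .
\]
\end{itemize}
\end{corollary}

\begin{remark}\label{stairs}
The condition in (ii) is the one suggested by a Gaussian started at time $t_*$. It is not sufficient even in the setting of (iii). Take disjoint intervals of lengths $\delta_1=1/2$, $\delta_{j+1}=e^{-1/\delta_j}$. Let $\omega$ be their union and let $\phi=2^{-j}T$ on the $j$-th one. Then $t_*=0$ and $\int_Dt^{-p}dxdt<\infty$ for every $p>0$. On the $j$-th interval, the inner integral in (iii) is at most $2T^2e^{-1/\delta_j}$. Hence \eqref{L0} fails.
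\end{remark}

Although \eqref{L0} may fail on $D$, it always holds on half of $D$. This recovers \eqref{L1} with an explicit constant.

\begin{corollary}\label{half}
There is $C=C(\alpha)$ such that every $D$ has a measurable subset $D'$ with $|D'|=|D|/2$ and $\cC(D')\le e^{C/|D|}$. Consequently, for all solutions and all $p>0$,
\[
\|y(T)\|\le e^{C/|D|}\Big(\frac2{|D|}\int_D|y|^p\,dxdt\Big)^{1/p}.
\]
\end{corollary}

Finally, consider the controlled equation
\begin{equation}\label{control}
\varphi_t=A\varphi+u,\qquad\varphi(0)=\varphi_0\in L^2(I).
\end{equation}
Let $\rho$ be a bounded positive measurable weight on $D$, extended by zero. Let $\cN(D,\rho)$ be the least $\Theta$ such that every $\varphi_0$ can be steered to $\varphi(T)=0$ by a control with $|u(x,T-t)|\le\Theta\rho(x,t)\|\varphi_0\|$ a.e.

\begin{corollary}\label{norm}
For every $D$,
\[
\sup\Big\{\cN(D,\rho):\int_D\log\rho\,dxdt=0\Big\}=\frac{\cC(D)}{|D|}.
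\]
Under $(H_1)$ or $(H_2)$, this supremum is finite if and only if $\cS(D)<\infty$.
\end{corollary}

\section{The proof of Theorem \ref{lower}}

Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\alpha$.

Put $\kappa=1-\alpha/2$ and $\nu=|1-\alpha|/(2-\alpha)$, and let $\zeta_1<\zeta_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$. By \cite{Gueye,CMV20}, the eigenvalues of $-A$ are $\lambda_k=\mu_k^2$ with $\mu_k=\kappa\zeta_k$, and an orthonormal basis of eigenfunctions is
\begin{equation}\label{eig}
e_k(x)=\frac{\sqrt{2\kappa}}{|J_\nu'(\zeta_k)|}\,x^{\frac{1-\alpha}2}J_\nu(\zeta_kx^\kappa)=x^{(1-\alpha)_+}h_k(x^\kappa).
\end{equation}
The power series and the Poisson integral of $J_\nu$ (see \cite{Watson}) show that $h_k$ is entire and that
\begin{equation}\label{hk}
h_k(r)=h_k(0)\sum_{i\ge0}d_i(\lambda_kr^2)^i,\qquad|h_k(r)|\le h_k(0)e^{\zeta_k|\operatorname{Im}r|},
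\end{equation}
with $d_i$ independent of $k$. Since $\zeta_{k+1}-\zeta_k\to\pi$ and $\zeta_kJ_\nu'(\zeta_k)^2\to2/\pi$, we have
\[
h_k(0)\asymp k^{\nu+1/2},\qquad\mu_k\asymp k,\qquad|\lambda_l-\lambda_k|\ge c(l-k)^2 .
\]
Hence, for any set $Z$ of $K$ consecutive indices and any $k\in Z$,
\begin{equation}\label{prod}
\prod_{l\in Z\setminus\{k\}}|\lambda_l-\lambda_k|\ge c^{K-1}\Big(\frac{(K-1)!}{2^{K-1}}\Big)^2\ge e^{-CK}K^{2K}.
\end{equation}
Let $\Pi_n$ be the orthogonal projection onto $\cE_n=\operatorname{span}\{e_k:\mu_k\le n\}$.

By a \emph{finite solution} we mean a nonzero finite sum $y=\sum a_ke^{-\lambda_kt}e_k$. It is defined for all $t$, and
\[
y(x,t)=x^{(1-\alpha)_+}h(x^\kappa,t),\qquad h(r,t)=\sum a_ke^{-\lambda_kt}h_k(r).
\]
The function $\Phi(t)=\log\|y(t)\|$ is convex on $\R$, and $\Phi'\le-\lambda_1$. Let $N(t)$ be the unique number $N>0$ such that
\begin{equation}\label{N}
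\Phi(t-1/N)-\Phi(t)=N .
\end{equation}
Then $N$ is continuous, and it is nonincreasing by convexity. Moreover $N\ge\mu_1$, and $N\le n$ if $y$ takes values in $\cE_n$.

Let $n\ge N(t)$, and let $b_k$ be the coefficients of $y(t)/\|y(t)\|$. Since $\|y(t-1/n)\|\le e^n\|y(t)\|$,
\begin{equation}\label{bk}
\sum b_k^2=1,\qquad|b_k|\le e^{n-\lambda_k/n}.
\end{equation}
Summing with \eqref{hk}, and using $3\zeta_k-\lambda_k/(2n)\le Cn$, we get for complex $r$ and $\tau$
\begin{equation}\label{growth}
|h(r,t+\tau)|\le e^{Cn}\|y(t)\|\qquad\text{if }|r|\le2,\ \operatorname{Re}\tau\ge-\frac1{2n}.
\end{equation}

We shall use the following classical minimum modulus estimate (cf. \cite{Levin}).

\begin{lemma}\label{minmod}
Let $\Omega\subset\mathbb C$ be an open disc and let $S\subset\Omega$ be compact. Suppose that $f$ is holomorphic in $\Omega$, $|f|\le e^M$ and $\max_S|f|\ge e^{-M}$. Then there are at most $CM$ points $z_i$, repetitions allowed, such that
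\[
\log|f(z)|\ge-CM-\sum_i\log^+\frac1{|z-z_i|}\qquad(z\in S),
\]
where $C=C(\Omega,S)$.
\end{lemma}

\begin{proof}
Choose a disc $\Omega'$ with $S\subset\Omega'\Subset\Omega$, and $z_*\in S$ with $|f(z_*)|\ge e^{-M}$. Let $\mathcal B$ be the Blaschke product in $\Omega$ formed with the zeros $z_i$ of $f$ in $\Omega'$. Then $|f/\mathcal B|\le e^M$, so $|\mathcal B(z_*)|\ge e^{-2M}$. At $z_*$, the modulus of each factor is at most a constant less than one. Hence there are at most $CM$ factors. The function $M-\log|f/\mathcal B|$ is nonnegative and harmonic in $\Omega'$, and it is at most $2M$ at $z_*$. By Harnack's inequality it is at most $CM$ on $S$. Finally, the modulus of each factor is at least a constant multiple of $|z-z_i|$.
\end{proof}

\begin{lemma}\label{space}
For every finite solution, every $t$ and every measurable $\omega\subset I$,
\[
\int_\omega\log|y(x,t)|\,dx\ge|\omega|\Phi(t)-CN(t)\sup_{\xi\in[0,1]}\int_\omega\log\frac e{|x-\xi|}\,dx .
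\]
\end{lemma}

\begin{proof}
We have $\max_{[0,1]}|h(\cdot,t)|\ge\|y(t)\|$. By \eqref{growth}, Lemma \ref{minmod} applies to $h(\cdot,t)/\|y(t)\|$ with $\Omega=\{|r|<2\}$, $S=[0,1]$ and $M=CN(t)$. Let $\xi_i^\kappa$ be the point of $[0,1]$ nearest to $z_i$. Then $|x^\kappa-z_i|\ge|x^\kappa-\xi_i^\kappa|\ge\kappa|x-\xi_i|$ for $x\in I$. Therefore
\[
\log|y(x,t)|\ge\Phi(t)-\log\frac1x-CN(t)-\sum_i\log\frac e{|x-\xi_i|},
\]
with at most $CN(t)$ terms in the sum. Integrate over $\omega$ and recall that $N\ge\mu_1$.
\end{proof}

The first part of the next lemma is the dual form of a known spectral inequality \cite{BPS}. The second is the Davies--Gaffney estimate \cite{Davies}. We include the short proofs.

\begin{lemma}\label{tools}
Let $(\omega,B)$ be one of the pairs $\big((0,\frac12),(\frac34,1)\big)$ and $\big((\frac12,1),(0,\frac14)\big)$.
\begin{itemize}
\item[(i)] There is $a=a(\alpha)\ge1$ with the following property. For $n\ge\mu_1$ and $g\in\cE_n$, there is $v\in L^2(I)$, vanishing outside $B$, with $\Pi_{2n}v=g$ and $\|v\|\le e^{an}\|g\|$.
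\item[(ii)] If $v$ vanishes outside $B$, then $\|e^{tA}v\|_{L^2(\omega)}\le e^{-1/(64t)}\|v\|$ for $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Lemma \ref{space} and Jensen's inequality give $\|f\|\le e^{Cn}\|f\|_{L^2(B)}$ for $f\in\cE_{2n}$. The adjoint of the restriction map is $\Pi_{2n}:L^2(B)\to\cE_{2n}$, so it has a right inverse of norm at most $e^{Cn}$.

(ii) Let $y=e^{tA}v$ and $\psi=\theta\operatorname{dist}(\cdot,B)$. Since $x^\alpha\le1$,
\[
\frac d{dt}\|e^\psi y\|^2=-2\int_Ix^\alpha e^{2\psi}(y_x^2+2\psi'yy_x)\,dx\le2\theta^2\|e^\psi y\|^2 .
\]
Hence $\|y(t)\|_{L^2(\omega)}\le e^{\theta^2t-\theta/4}\|v\|$. Take $\theta=1/(8t)$.
\end{proof}

The last lemma is an elementary relative of the duality principle for monotone functions in \cite{Sawyer}.

\begin{lemma}\label{beta}
Let $(f,F)$ be $(w,W)$ or $(\ell,L)$. For $q>0$, put $\beta_f(q)=\max_{t\in\R}\big(F(t)-qV(t)\big)$. Then
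\[
\frac14\int_{t_*}^T\frac{fF}V\,dt\le\int_0^\infty\beta_f(q)\,dq\le\min\Big\{\int_{t_*}^T\frac{fF}V\,dt,\ \frac12\int_{t_*}^T\frac{f^2}W\,dt\Big\}.
\]
\end{lemma}

\begin{proof}
Let $U_q=\{F>qV\}$. By Tonelli's theorem,
\[
\int_{t_*}^T\frac{fF}V\,dt=\int_0^\infty\int_{U_q}f\,dt\,dq .
\]
On $U_q$ we have $F\le2(F-qV/2)\le2\beta_f(q/2)$. Hence $\int_{U_q}f\le2\beta_f(q/2)$, which gives the lower bound.

If $t\in U_q$, let $s$ be the left endpoint of the component of $U_q$ containing $t$. Then $F(s)=qV(s)\le qV(t)$, so $F(t)-qV(t)\le F(t)-F(s)\le\int_{U_q}f$. This gives the first upper bound. The second follows by integrating $\beta_f(q)\le\int_{t_*}^T(f-qW)_+\,dt$ in $q$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
With $a$ as in Lemma \ref{tools}, fix
\[
K=a+2,\qquad b=a+K+2,\qquad M=2048(K+1)(b+1),\qquad n_0=\max\{1,\mu_1\}.
\]
In this proof, $n$ runs over the numbers $2^in_0$ with $i\ge1$, and $\bar n$ is a large number of this form. The proof has four steps.

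{\it Step 1. Choice of times and frequencies.}
Let $t_n\in[t_*,T]$ maximize $W-MnV$. Comparing the maximality of $t_n$ and of $t_{2n}$ gives $V(t_{2n})\le V(t_n)$. As $V$ is strictly increasing on $[t_*,T]$, it follows that $t_{2n}\le t_n$. Since the maximum is nonnegative and $W$ is nondecreasing,
\begin{equation}\label{max}
W(t_n)\ge\beta_w(Mn),\qquad W(t_n-1/n)\le nV(t_n)\le\frac{W(t_n)}M .
\end{equation}
Put $\Sigma=\sum_{n\le\bar n}nW(t_n)$. The function $\beta_w$ is nonincreasing and bounded by $T$, so Lemma \ref{beta} gives
\begin{equation}\label{Sigma}
\lim_{\bar n\to\infty}\Sigma\ge\int_{2n_0}^\infty\beta_w(Mq)\,dq\ge\frac{\cS(D)}{4M}-2n_0T .
\end{equation}

Let $n_1<\dots<n_P=\bar n$ consist of $\bar n$ and of those $n<\bar n$ for which $t_n-t_{2n}>K/n$. Set $\sigma_0=T$ and, for $1\le j\le P$,
\[
s_j=t_{n_j}-\frac2{n_j},\qquad\sigma_j=t_{n_j}-\frac1{n_j},\qquad G_j=(\sigma_j,\,t_{2n_{j-1}}).
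\]
Summing the inequalities $t_{n'}-t_{2n'}\le K/n'$ over $n\le n'<n_j$, we find
\begin{equation}\label{chain}
t_n-s_j\le\frac{2K+2}n\qquad(n_{j-1}<n\le n_j).
\end{equation}
On the other hand, the choice of $n_{j-1}$ gives
\begin{equation}\label{sep}
s_j<t_{2n_{j-1}}<\sigma_{j-1}-\frac{K-1}{n_{j-1}}\qquad(j\ge2).
\end{equation}
In particular $G_j\subset(\sigma_j,\sigma_{j-1})$ for all $j\ge1$, so these intervals are disjoint.

For $n_{j-1}<n\le n_j$, \eqref{max} gives $W(\sigma_j)\le W(t_n)/2$. Thus $W(t_n)\le2\int_{\sigma_j}^{t_n}w$. For $t\in G_j$, \eqref{chain} shows that the sum of those $n\in(n_{j-1},n_j]$ with $t_n\ge t$ is at most $4(K+1)/(t-s_j)$. Therefore
\[
\Sigma\le8(K+1)\sum_{j=1}^P\int_{G_j}\frac{w(t)}{t-s_j}\,dt .
\]
We may thus choose the pair $(\omega,B)$ in Lemma \ref{tools} so that
\begin{equation}\label{gain}
\sum_{j=1}^P\int_{G_j}\frac{|D_t\cap\omega|}{t-s_j}\,dt\ge\frac\Sigma{16(K+1)} .
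\end{equation}

{\it Step 2. Construction of the solution.}
Let $z_0(t)=e^{\lambda_1(T-t)}e_1$. Suppose that a finite solution $z_{j-1}$ with values in $\cE_{n_{j-1}}$ has been defined, and write $p=n_{j-1}$. By Lemma \ref{tools}(i), there is $v_j$ vanishing outside $B$ such that
\[
\Pi_{2p}v_j=z_{j-1}(s_j),\qquad\|v_j\|\le e^{ap}\|z_{j-1}(s_j)\| .
\]
Define $z_j(t)=e^{(t-s_j)A}\Pi_{n_j}v_j$ for all $t\in\R$. Since $n_j\ge2p$, the difference $z_j-z_{j-1}$ contains only frequencies $\mu_k>2p$. In particular the first mode is never changed, and $\|z_P(T)\|\ge1$.

For every $t$ we have $\|z_{j-1}(s_j)\|\le e^{p^2(t-s_j)_+}\|z_{j-1}(t)\|$. Hence
\begin{align}
\|z_j(t)-z_{j-1}(t)\|&\le e^{ap-3p^2(t-s_j)}\|z_{j-1}(t)\|&&(t\ge s_j),\label{z1}\\
\|z_j(t)\|&\le2e^{ap+n_j^2(s_j-t)_+}\|z_{j-1}(t)\|&&(t\in\R).\label{z2}
\end{align}
For $t\in G_j$, \eqref{chain} gives $1/n_j\le t-s_j\le(K+1)/p$. The solution $z_j(t)$ differs from $e^{(t-s_j)A}v_j$ by at most
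\[
e^{-n_j^2(t-s_j)}\|v_j\|\le e^{-1/(t-s_j)}\|v_j\| .
\]
So Lemma \ref{tools}(ii) yields
\begin{equation}\label{z3}
\|z_j(t)\|_{L^2(\omega)}\le2\exp\Big((a+K+1)p-\frac1{64(t-s_j)}\Big)\|z_{j-1}(t)\|\qquad(t\in G_j).
\end{equation}

{\it Step 3. Bounds for $z_P$.}
Define
\[
\Psi(t)=\lambda_1T+\sum_{i=1}^P\Big(b\,n_{i-1}\chi_{\{t<\sigma_{i-1}\}}+n_i^2(s_i-t)_+\Big).
\]
Fix $t\in(0,T)$, and let $j\le P$ be the largest index with $t<\sigma_{j-1}$. For $i>j$ we have $t\ge\sigma_{i-1}$. Then \eqref{sep} and \eqref{z1} give
\[
\|z_i(t)-z_{i-1}(t)\|\le e^{-n_{i-1}}\|z_{i-1}(t)\| .
\]
Since the $n_i$ at least double, it follows that $\|z_P(t)-z_j(t)\|\le Ce^{-n_j}\|z_j(t)\|$. Applying \eqref{z2} for the indices $1,\dots,j$ gives $\|z_j(t)\|\le e^{\Psi(t)}$. Hence
\begin{equation}\label{all}
\|z_P(t)\|\le Ce^{\Psi(t)}.
\end{equation}
If $t\in G_j$, we use \eqref{z3} for the last index, together with $n_j\ge1/(t-s_j)$. This gives
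\begin{equation}\label{small}
\|z_P(t)\|_{L^2(\omega)}\le C\exp\Big(\Psi(t)-\frac1{64(t-s_j)}\Big)\qquad(t\in G_j\cap(0,T)).
\end{equation}

{\it Step 4. Conclusion.}
By \eqref{max},
\[
\int_0^Tw\Psi\,dt=\lambda_1T|D|+b\sum_{i=0}^{P-1}n_iW(\sigma_i)+\sum_{i=1}^Pn_i^2V(s_i)\le C(\alpha,T)+\frac{b+1}M\,\Sigma .
\]
For $S\subset I$ of positive measure, Jensen's inequality gives $\int_S\log|v|\le|S|\log\|v\|_{L^2(S)}+1$. We apply this to $z_P(t)$ on $D_t\cap\omega$ and on $D_t\setminus\omega$. By \eqref{all}, \eqref{small} and \eqref{gain},
\begin{align*}
\int_D\log|z_P|\,dxdt&\le C(\alpha,T)+\frac{b+1}M\,\Sigma-\frac\Sigma{1024(K+1)}\\
&=C(\alpha,T)-\frac\Sigma{2048(K+1)} .
\end{align*}
Since $\|z_P(T)\|\ge1$, we obtain $|D|\log\cC(D)\ge c\Sigma-C(\alpha,T)$. Letting $\bar n\to\infty$ and using \eqref{Sigma} finishes the proof.
\end{proof}

\section{The proof of Theorem \ref{upper}}

Under $(H_2)$ we need a counterpart of Lemma \ref{space} in the time variable. Its proof isolates one coefficient of an exponential sum by a differential operator, a device familiar from Tur\'an-type inequalities (cf. \cite{Nazarov}).

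\begin{lemma}\label{time}
Let $y$ be a finite solution, let $n\ge N(t)$, and let $\omega\subset I$ be measurable. Then
\[
\int_\omega\int_t^{t+1/n}\log^-\frac{|y(x,s)|}{\|y(t)\|}\,dsdx\le C\Big(|\omega|+\frac1n\Big).
\]
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{loge}
\sup_k\int_I\log^-|e_k(x)|\,dx<\infty .
\end{equation}
Put $H(z)=\sqrt zJ_\nu(z)$. By \eqref{eig}, $|e_k(x)|\ge c|H(\zeta_kx^\kappa)|$. As $z\to\infty$, we have $H^2+H'^2\to2/\pi$, and $H''$ stays bounded. The positive zeros of $H$ are simple, and $H(z)\asymp z^{\nu+1/2}$ near $0$. So the integrals of $\log^-|H|$ over intervals of unit length are uniformly bounded. The substitution $r=x^\kappa$, for which $dx\le dr/\kappa$, now gives \eqref{loge}.

Let $b_l$ be as in \eqref{bk}. There is an index $k$ with $|b_k|\ge2^{-k}$, and \eqref{bk} forces $k\le Cn$. Fix $x$ with $e_k(x)\ne0$, and put
\[
M=n+\log^-|e_k(x)|,\qquad K=\lceil RM\rceil,\qquad f(\tau)=\frac{y(x,t+\tau)}{\|y(t)\|}=\sum_lb_le_l(x)e^{-\lambda_l\tau}.
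\]
Here $R=R(\alpha)$ is a large constant, so that in particular $K\ge\max\{k,4n\}$. Let $f_K$ be the sum of the first $K$ terms. Then
\[
b_ke_k(x)\prod_{l\le K,\,l\ne k}(\lambda_l-\lambda_k)=\Big[\prod_{l\le K,\,l\ne k}(\partial_\tau+\lambda_l)f_K\Big](0).
\]
Cauchy's estimates give $|f_K^{(i)}(0)|\le K^{2i}\max_{|\tau|\le1/K}|f_K|$ for $i\le K$. So the right side is at most $(K^2+\lambda_K)^{K-1}\max_{|\tau|\le1/K}|f_K|$ in modulus. By \eqref{prod},
\[
\max_{|\tau|\le1/K}|f_K|\ge e^{-CK}|b_ke_k(x)|\ge e^{-C'K},
\]
with $C'$ independent of $R$. On the same disc, \eqref{hk} and \eqref{bk} give
\[
|f-f_K|\le C\sum_{l>K}l^{\nu+1/2}e^{n-\lambda_l/(2n)}\le C\sum_{l>K}l^{\nu+1/2}e^{K-cRl}\le\tfrac12e^{-C'K},
\]
once $R$ is large enough. Hence $\max_{|\tau|\le1/(4n)}|f|\ge e^{-CM}$.

By \eqref{growth}, we can apply Lemma \ref{minmod} to $z\mapsto f(z/n)$, with $\Omega=\{|z-1|<3/2\}$ and $S=[0,1]\cup\{|z|\le1/4\}$. It gives
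\[
\int_0^{1/n}\log^-|f(\tau)|\,d\tau\le\frac{CM}n=C+\frac Cn\log^-|e_k(x)| .
\]
Integrate over $\omega$ and use \eqref{loge}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
Every solution $y$ is the limit of its spectral truncations $y^{(i)}$ in $C([0,T];L^2(I))$. Along a subsequence converging a.e., Fatou's lemma for $|y^{(i)}|-\log|y^{(i)}|\ge0$ gives $\limsup\cG_D(y^{(i)})\le\cG_D(y)$. It is therefore enough to bound $\int_D\log|y|$ from below for finite solutions with $\Phi(T)=0$.

{\it Step 1. The growth of the norm backwards in time.}
For $q>0$, let $\tau_q$ be the largest $t\in[0,T]$ with $N(t)\ge q$, and let $\tau_q=0$ if there is none. In the first case, \eqref{N} gives $\Phi(\tau_q-1/q)-\Phi(\tau_q)\ge q$. By convexity, $-\Phi'(s)\ge q^2$ for $s\le\tau_q-1/q$. In the second case, $V(\tau_q-1/q)=0$. Integration by parts and Tonelli's theorem therefore yield
\begin{equation}\label{convex}
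\int_0^Tw\Phi\,dt=\int_0^TW(s)\big(-\Phi'(s)\big)\,ds\ge\int_0^\infty2q\,V(\tau_q-1/q)\,dq .
\end{equation}

{\it Step 2. Proof of (i).}
By Lemma \ref{space},
\[
\int_D(\Phi-\log|y|)\,dxdt\le C_1\int_0^TN\ell\,dt=C_1\int_0^\infty L(\tau_q)\,dq .
\]
Moreover $qV(t-1/q)\ge qV(t)-W(t)\ge qV(t)-L(t)$. Put $C_2=C_1+2$. Then \eqref{convex} and Lemma \ref{beta} give
\begin{align*}
-\int_D\log|y|\,dxdt&\le\int_0^\infty\big(C_2L(\tau_q)-2qV(\tau_q)\big)\,dq\\
&\le C_2\int_0^\infty\beta_\ell(2q/C_2)\,dq\le\frac{C_2^2}2\,\cS^*(D).
\end{align*}
This proves (i). Under $(H_1)$ we have $\cS^*(D)\le\gamma^2\cS(D)$, so the estimate in (ii) follows in that case.

{\it Step 3. The case $(H_2)$.}
Constants may now depend on $T$ and $\gamma$. Let $n$ run over the numbers $2^i\gamma$ with $i\ge0$. Split $[0,T]$ into the intervals
\[
E_\gamma=\{N\le\gamma\},\qquad E_n=\{n/2<N\le n\}\subset[0,\tau_{n/2}]\quad(n>\gamma).
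\]
Cover each nonempty $E_n$ by consecutive intervals $J$ of length $1/n$ whose left endpoints lie in $\overline{E_n}$. The total length of all these intervals is at most $T+2$. Since $\Phi$ is decreasing, Lemma \ref{time} gives
\[
\int_D(\Phi-\log|y|)\,dxdt\le C\sum_J\big(|\omega_J|+|J|\big).
\]
By $(H_2)$, the sum of $|\omega_J|$ over the intervals covering $E_\gamma$ is at most $3\gamma^2T$. For $n>\gamma$, the corresponding sum is at most
\[
3\gamma n\,W(\tau_{n/2}+2/n)\le12\gamma\int_{n/4}^{n/2}W(\tau_q+1/q)\,dq .
\]
Put $\tau_q'=\tau_q+1/q$. Then $qV(\tau_q-1/q)\ge qV(\tau_q')-2W(\tau_q')$. As in Step 2, we conclude that
\[
-\int_D\log|y|\,dxdt\le C+\int_0^\infty\big(CW(\tau_q')-2qV(\tau_q')\big)\,dq\le C+C\,\cS(D).
\]
The equivalence in (ii) now follows from Theorem \ref{lower}.
\end{proof}

\section{The geometry of the observation set}

\subsection{Sets with a given profile}

\begin{proof}[\textbf{Proof of Theorem \ref{profile}(i)}]
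When $w=w(t)>0$, put $k=\lceil1/w\rceil$ and replace $D_t$ by
\[
\bigcup_{i=0}^{k-1}\Big(\frac ik,\frac{i+w}k\Big).
\]
The new set is measurable and has the same profile. To estimate its function $\ell$, we treat separately the cell $[i/k,(i+1)/k]$ containing $\xi$ and its two neighbours. Since $k/w\le k^2$,
\[
\ell(t)\le\frac{3w}k\log\frac{2e^2k}w+\frac{2w}k\sum_{i=1}^k\log\frac{ek}i\le Cw .
\]
Thus $(H_1)$ holds, and Theorem \ref{upper} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{profile}(ii)}]
For $j\ge j_0$, where $j_0=j_0(\alpha,T)$ is large, put
\[
K_j=j!,\qquad s_j=\frac j{K_j},\qquad\varepsilon_j=\frac1{\sqrt j\,\log j},\qquad Q_j=(0,\varepsilon_j)\times\Big(s_j,s_j+\frac{\varepsilon_j}{K_j}\Big).
\]
Let $D=\bigcup_{j\ge j_0}Q_j$. Constants in this proof depend on $\alpha$ and $T$, but not on $j_0$.

{\it Step 1. $\cS(D)$ is finite.}
We have $|Q_j|=\varepsilon_j^2/K_j$. On $Q_j$,
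\[
W\le2|Q_j|,\qquad V\ge\tfrac12s_j|Q_{j+1}|\ge c\,\varepsilon_j^2/K_j^2 .
\]
Hence $\cS(D)\le C\sum\varepsilon_j^2<\infty$.

{\it Step 2. Solutions with zeros of high order.}
Let $z_{j_0-1}=e^{\lambda_1(T-t)}e_1$. Suppose that $z_{j-1}$ involves only the indices $k\le K_j$, and write
\[
z_{j-1}(s_j+\tau)=\sum_{k\le K_j}c_ke^{-\lambda_k\tau}\frac{e_k}{h_k(0)} .
\]
Let $p_l$, for $K_j<l\le2K_j$, be the Lagrange basis polynomials for the nodes $\lambda_{K_j+1},\dots,\lambda_{2K_j}$. Define $z_j$ by extending the sum to these indices, with
\[
c_l=-\sum_{k\le K_j}c_kp_l(\lambda_k).
\]
Then $\sum_{k\le2K_j}c_k\lambda_k^i=0$ for $0\le i<K_j$. By \eqref{hk}, the entire function $h(r,s_j+\tau)$ associated with $z_j$ vanishes to order at least $K_j$ at $r=\tau=0$.

By \eqref{prod}, $|p_l(\lambda_k)|\le e^{CK_j}$. Hence $\|z_j(s_j)\|\le e^{CK_j}\|z_{j-1}(0)\|$. Since $K_j^2s_j\le K_{j+1}$, we also have $\|z_j(0)\|\le e^{CK_{j+1}}\|z_j(s_j)\|$. As $\sum_{i\le j}K_i\le2K_j$, iteration gives
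\begin{equation}\label{size}
\|z_j(s_j)\|\le e^{CK_j},\qquad\|z_j(0)\|\le e^{CK_{j+1}} .
\end{equation}
Thus $|h(r,s_j+\tau)|\le e^{CK_j}$ on the polydisc $|r|\le1$, $|\tau|\le1/K_j$. The Schwarz lemma on complex lines through the origin gives
\[
|z_j|\le e^{CK_j}\varepsilon_j^{\kappa K_j}\qquad\text{on }Q_j .
\]

{\it Step 3. The logarithmic integral.}
Note that $K_i(s_{i-1}-s_i)=i(i-2)$. For $t\ge s_{i-1}$, \eqref{size} therefore gives
\[
\sup_x|z_i-z_{i-1}|\le e^{CK_i-ci(i-2)K_i}\le e^{-K_i},
\]
provided that $j_0$ is large. Since $\sum_{i>j}e^{-K_i}\le\varepsilon_j^{K_j}$, we have $|z_P|\le e^{CK_j}\varepsilon_j^{\kappa K_j}$ on $Q_j$ for all $j\le P$. The remaining rectangles have total measure at most $2/K_{P+1}$, and $|z_P|\le e^{CK_{P+1}}$ on them. Consequently
\[
\int_D\log|z_P|\,dxdt\le C+\sum_{j=j_0}^P\varepsilon_j^2\Big(C-\kappa\log\frac1{\varepsilon_j}\Big).
\]
The right side tends to $-\infty$ as $P\to\infty$, because $\sum1/(j\log j)$ diverges. Since $\|z_P(T)\|\ge1$, the inequality \eqref{L0} fails.
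\end{proof}

\subsection{Products, Lipschitz domains and regions above graphs}

\begin{proof}[\textbf{Proof of Corollary \ref{examples}}]
(i) A product set satisfies $(H_1)$ by \eqref{ell}. If $D$ is a Lipschitz domain, there are $c_D,r_D>0$ such that each disc of radius $r\le r_D$ centred in $D$ meets $D$ in a set of measure at least $c_Dr^2$. Let $|J|\le r_D$. A maximal $2|J|$-separated subset of $\omega_J$ has at least $|\omega_J|/(4|J|)$ points. Above each of them, choose a point of $D\cap(I\times J)$. The open discs of radius $|J|$ about these points are disjoint and lie in $\R\times3J$. Hence $|D\cap(I\times3J)|\ge c_D|\omega_J||J|/4$, which is $(H_2)$.

(ii) The set $D$ is a Lipschitz domain. The distance from the centroid of a planar convex body to a supporting line is at least one third of the corresponding width. Applied to the part of $D$ before time $t$, this gives $(t-t_*)/3\le m(t)\le t-t_*$ on $D$.

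(iii) Each nonempty vertical slice of $D$ is an interval of length at least $T-\sup\phi$. If it meets $J$ and $|J|\le T-\sup\phi$, it meets $3J$ in length at least $|J|$. So $(H_2)$ holds. Since $W=V'$,
\[
\cS(D)=\int_\omega\log\frac{V(T)}{V(\phi(x))}\,dx,\qquad V(t)=\frac12\int_\omega(t-\phi(\xi))_+^2\,d\xi\quad(t\le T).
\]
The assertion follows from Theorem \ref{upper}.
\end{proof}

\subsection{Arbitrary measurable sets}

\begin{proof}[\textbf{Proof of Corollary \ref{half}}]
Put $\tilde w=wW/|D|\le w$ and
\[
D'=\big\{(x,t)\in D:|D_t\cap(0,x)|<\tilde w(t)\big\}.
\]
This set has profile $\tilde w$, whose primitive is $\tilde W=W^2/(2|D|)$. In particular $|D'|=|D|/2$. By Lemma \ref{beta}, \eqref{ell} and $w\le1$,
\[
\cS^*(D')\le C\int_{t_*}^T\frac{\tilde w^{3/2}}{\tilde W}\,dt\le\frac{2C}{|D|^{1/2}}\int_{t_*}^T\frac w{W^{1/2}}\,dt=4C .
\]
Theorem \ref{upper}(i) gives the bound for $\cC(D')$. The $L^p$ estimate follows from Jensen's inequality on $D'$.
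\end{proof}

\section{A weighted norm optimal control problem}

\begin{proof}[\textbf{Proof of Corollary \ref{norm}}]
The solution of \eqref{control} vanishes at time $T$ if and only if
\[
\int_I\varphi_0\,y(T)\,dx+\int_0^T\int_Iu(x,T-t)\,y(x,t)\,dxdt=0
\]
for all $y=e^{tA}y_0$. By the Hahn--Banach theorem in $L^1(D)$, the number $\cN(D,\rho)$ is therefore the least $\Theta$ such that
\[
\|y(T)\|\le\Theta\int_D\rho|y|\,dxdt
\]
for all solutions. If $\int_D\log\rho=0$, Jensen's inequality gives
\[
\cG_D(y)=\cG_D(\rho y)\le\frac1{|D|}\int_D\rho|y|\,dxdt .
\]
Hence $\cN(D,\rho)\le\cC(D)/|D|$.

Conversely, fix $y$ and $\varepsilon>0$, and take $\rho=\cG_D(|y|+\varepsilon)/(|y|+\varepsilon)$ on $D$. This weight is bounded and positive, and $\int_D\log\rho=0$. Moreover $\int_D\rho|y|\le|D|\,\cG_D(|y|+\varepsilon)$. Letting $\varepsilon\to0$ gives the reverse inequality for the supremum. The last assertion follows from Theorem \ref{upper}.
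\end{proof}

\end{document}
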